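\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\compl}{\mathsf{c}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Trainable diagonals between fixed transforms: necessary and sufficient depth for Hadamard and general mixers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fastfood and related layers replace an $n\times n$ weight matrix by trainable diagonal matrices separated by fixed transforms. At least $n$ transforms are needed before such a cascade can represent every matrix. We prove that $n+O(\sqrt n\log^2n)$ Walsh--Hadamard transforms suffice. The representation is exact, uses real diagonals, and exists whatever fixed permutations are inserted between the layers. The proof uses no group structure and does not assume that the transforms are random. It shows that depth $(1+o(1))n$ suffices for every sequence of invertible matrices that mixes quickly and obeys a weak uncertainty principle. For orthogonal matrices, it is enough that the entries are $o(1/\log^3n)$ and that the squared entries have a spectral gap. With such frozen weights, a ReLU network of width $n$ that trains only scales and shifts reproduces all dense networks of width $n$ and depth $L$ at depth $(1+o(1))nL$, which is optimal.
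\end{abstract}

\section{Introduction}

Synthesizing a linear map from adjustable masks and a fixed transform is an old idea in optical computing \citep{muller1998}. In machine learning it is best known through Fastfood, which imitates a Gaussian matrix using Walsh--Hadamard transforms, a permutation, and random diagonal matrices \citep{le2013}. \citet{yang2015} made the diagonals trainable and used the result in place of a fully connected layer. Related designs include structured spinners \citep{bojarski2017} and ACDC \citep{moczulski2016}. The same model arises when a network's weights are frozen and only its normalization layers are trained \citep{frankle2021}.

In each case the linear map has the form $D_mW_m\cdots D_1W_1D_0$, where the $D_r$ are trainable diagonal matrices and the $W_r$ are fixed. We call the $W_r$ mixers and $m$ the depth. The basic question is how deep the cascade must be to represent every $n\times n$ matrix. Counting parameters gives $m\ge n$. Published upper bounds of linear order rely on special mixers, chiefly the Fourier transform, where the algebra of circulant matrices gives depth about $2n$. That algebra is lost if one inserts a permutation or changes the transform. For the Walsh--Hadamard transform we know of no earlier bound with the leading constant predicted by the count.

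We show that the count is asymptotically correct for Walsh--Hadamard mixers, and that this has little to do with their algebra. Our bound depends on two numbers. The branch number $g$ is the least combined support size of a nonzero vector and its image under a mixer. The mixing time $\tau$ is the number of layers needed to form a matrix with no vanishing minor. Theorem~\ref{thm:sufficient} shows that every matrix is represented exactly at depth
\begin{align*}
n+O\left(\tau\sqrt n+\frac{\tau n\log^2n}{g}\right).
\end{align*}
For any sequence of Hadamard matrices one can take $g\ge2\sqrt n$ and $\tau=2$.

\subsection{Results}

First, Theorem~\ref{thm:necessary} gives the necessary depth, and Lemma~\ref{lma:unitary} bounds $g$ and $\tau$ for orthogonal and unitary mixers.

Next, we consider $j$ columns, where $j$ is at most of order $g/\log^2n$. Theorem~\ref{thm:steer}, the core of the paper, shows that $j$ mixers can steer a $j$-dimensional subspace. Thus each layer controls a whole column. Theorem~\ref{thm:shear} turns this into a block of $j+2\tau$ mixers that performs any shear along $j$ chosen coordinates, followed by a fixed matrix.

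Then, Theorem~\ref{thm:frames} combines these blocks to map any $\rho$ independent vectors to any other $\rho$ independent vectors at depth $\rho+O(\tau n/j+\tau j)$.

Finally, Theorem~\ref{thm:sufficient} gives the sufficient depth for all matrices, including singular ones. Theorem~\ref{thm:examples} specializes it to Hadamard and other mixers, and Theorem~\ref{thm:relu} transfers the upper and lower bounds to ReLU networks.

\subsection{Related work}

\citet{huhtanen2015} proved that a generic complex matrix is a product of $2n-1$ circulant and diagonal matrices. This corresponds to about $2n$ Fourier mixers. Their theorem motivates the layers of \citet{moczulski2016}. \citet{araujo2020} used it to approximate dense ReLU networks of depth $L$ by complex diagonal-circulant networks of depth $(2n-1)L$, and they pointed out that the guarantee does not carry over to the cosine transform used in ACDC. For unitary targets, Fourier mixers, and diagonal entries of modulus one, \citet{lopez2021} used about $6n$ diagonals and \citet{girouard2025} used $2n+5$. Our diagonal entries are unconstrained, so our results do not improve on these two.

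\citet{giannou2023} studied random frozen networks with trainable normalization layers. They reproduce a layer of width $n$ either by two layers of width up to $n^2$, or by narrower and deeper networks with skip connections. \citet{burkholz2024} treated random convolutional networks. Arguments that hold with probability one over continuous weights say nothing about a prescribed matrix such as the Walsh--Hadamard matrix, which has many vanishing minors.

We borrow several techniques. Dimension counts were applied to structured layers by \citet{wisdom2016}. \citet{madden2024} certifies a generic rank by isolating a monomial in a Cauchy--Binet expansion, and deduces surjectivity from one point of full Jacobian rank. We use versions of these two steps in Lemma~\ref{lma:position} and Theorem~\ref{thm:shear}. The branch number comes from cipher design \citep{daemen2002}. Lemma~\ref{lma:unitary} uses the uncertainty principle of \citet{donoho1989} and \citet{elad2002}, and the cut formula for linking systems of \citet{schrijver1979}. Lemma~\ref{lma:eliminate} uses a block form of the known device of making all pivots equal to one by a preliminary shear \citep{toffoli1997,hao2001}.

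\subsection{Organization}

Section~\ref{sec:prelims} sets up notation and the limiting arguments. Section~\ref{sec:model} defines the model and proves the lower bound. Section~\ref{sec:few} treats a few columns and Section~\ref{sec:any} treats any number of columns. Section~\ref{sec:depth} derives the main results.

\section{Preliminaries}
\label{sec:prelims}

Throughout, $\K$ is $\R$ or $\C$, $n\ge2$, $[n]=\{1,\ldots,n\}$, and logarithms are natural. We write $M_{S,U}$ for the submatrix with rows $S$ and columns $U$, where a colon stands for all indices. For $E\subset[n]$, we put $I_E=I_{:,E}$ and let $\one_E$ be the indicator vector of $E$. The quotient $v/x$ of two vectors is taken entrywise and is defined to be zero wherever $v$ is zero. A matrix with $k$ columns is \emph{uniform on $H$} if any $k$ of its rows with indices in $H$ are linearly independent. A square matrix is \emph{totally nonsingular} if all its minors are nonzero. By Jacobi's identity for complementary minors, its inverse is then totally nonsingular too.

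We use repeatedly that finitely many nonzero polynomials over $\K$ are simultaneously nonzero at some point, which we call generic. We also use the matroid intersection theorem \citep{edmonds1970}: for two matroids on $[n]$ with rank functions $r_1$ and $r_2$, the largest common independent set has size $\min_U\,(r_1(U)+r_2(U^\compl))$.

Our constructions pass to limits in which diagonal entries tend to zero or infinity. Let $\Pi$ be a smooth map from an open parameter set to a finite-dimensional real vector space $V$, where complex spaces are regarded as real. A map $\Phi$ from a closed finite-dimensional ball to $V$ is \emph{attainable by $\Pi$} if it is the limit, in the $C^1$ norm on that ball, of maps $\Pi\circ\theta_i$ with each $\theta_i$ of class $C^1$. It is \emph{attainable near} a point if this holds on some ball centered there. Attainability is preserved by $C^1$ limits on a fixed ball and by precomposition with $C^1$ maps between balls. The following lemma recovers exact equality.

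\begin{lemma}
\label{lma:exact}
Suppose the identity map of $V$ is attainable by $\Pi$ near $y_0$. Then there is a $C^1$ map $\theta$, defined near $y_0$, such that $\Pi(\theta(y))=y$.
\end{lemma}
\begin{proof}
Let $\delta$ be the radius of the ball. Choose $\varphi=\Pi\circ\theta_i$ whose derivative is within $1/2$ of the identity in operator norm and for which $\|\varphi(y_0)-y_0\|\le\delta/4$. Then $y\mapsto y-\varphi(y)+y_0$ is a contraction of the concentric ball of radius $\delta/2$. Its fixed point is mapped to $y_0$ by $\varphi$. The inverse function theorem gives a local inverse there, and we take $\theta=\theta_i\circ\varphi^{-1}$.
\end{proof}

\section{The cascade model}
\label{sec:model}

Fix invertible mixers $W_1,W_2,\ldots\in\K^{n\times n}$, which may be equal. A \emph{cascade of depth $m$} is a matrix
\begin{align}
\label{eq:model}
\Pi(D_0,\ldots,D_m)=D_mW_m\cdots D_1W_1D_0
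\end{align}
with diagonal $D_r\in\K^{n\times n}$. We use the same term for any run of consecutive mixers. We say that a run \emph{attains} a map if the map is attainable by $\Pi$ with the $D_r$ restricted to be invertible. If one run attains $\Phi$ and the next attains $\Psi$, then together they attain $\Psi\Phi$, since the two adjacent diagonals merge.

\begin{theorem}
\label{thm:necessary}
Suppose each mixer is block diagonal with at least $s\ge1$ blocks, after permuting its rows and its columns. If $m(n-s)<n(n-1)$, then the cascades of depth $m$ lie in a closed set of measure zero. In particular, for all mixers, depth $m\ge n$ is necessary even to approximate every matrix.
\end{theorem}
\begin{proof}
A scalar factor can be moved from the input of any block of $W_r$ to its output. If the diagonals are invertible, then doing so for $r=1,\ldots,m$ makes $s$ prescribed entries of each of $D_0,\ldots,D_{m-1}$ equal to one. The $n^2$ entries of the cascade are now polynomials in $m(n-s)+n<n^2$ variables, so they satisfy a nontrivial polynomial relation. By continuity, the relation holds for singular diagonals as well.
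\end{proof}

For the upper bound we need two definitions. In both, $g$ and $\tau$ are positive integers.
\begin{itemize}
\item The mixers have \emph{branch number} at least $g$ if $|\supp y|+|\supp(y^\top W_r)|\ge g$ for all $r$ and all $y\ne0$.
\item They have \emph{mixing time} at most $\tau$ if every run of $\tau$ consecutive mixers has a totally nonsingular cascade.
\end{itemize}
We always have $g\le n+1$, and the inverses $W_r^{-1}$ satisfy the same support inequality. Some mixing assumption is unavoidable, since a cascade that represents every matrix represents a totally nonsingular one. We assume both properties from now on.

\begin{lemma}
\label{lma:position}
Let finitely many pairs $(B,Y)\in\K^{k\times n}\times\K^{n\times k}$ be given, where both matrices have rank $k$ and $k$ may depend on the pair. Every run of $\tau$ mixers has an invertible cascade $F$ such that $\det(BF^{-1}Y)\neq0$ for all the pairs.
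\end{lemma}
\begin{proof}
Let $F_0$ be a totally nonsingular cascade and put $F^{-1}=\diag(d)F_0^{-1}\diag(d')$. By the Cauchy--Binet formula,
\begin{align*}
\det(BF^{-1}Y)=\sum_{|S|=|U|=k}\det(B_{:,S})\det((F_0^{-1})_{S,U})\det(Y_{U,:})\prod_{a\in S}d_a\prod_{b\in U}d'_b.
\end{align*}
The monomials are distinct and at least one has a nonzero coefficient. So generic $d$ and $d'$ work for all pairs.
\end{proof}

For orthogonal and unitary mixers, both parameters can be bounded using only the magnitudes of the entries.

\begin{lemma}
\label{lma:unitary}
Let the mixers be unitary, and let $P_r$ be the doubly stochastic matrix with entries $|(W_r)_{ab}|^2$. Suppose that $|(W_r)_{ab}|\le\mu$ and $\|P_r-\one\one^\top/n\|_2\le\lambda$ for all $r,a,b$. Then the branch number is at least $\lceil2/\mu\rceil$, and the mixing time is at most $2t$ for every positive integer $t$ with $2n\lambda^t<1$.
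\end{lemma}
\begin{proof}
If $z^\top=y^\top W_r\ne0$, then $\|z\|_\infty\le\mu|\supp y|\,\|y\|_\infty$, and the same holds with $y$ and $z$ exchanged. Hence $|\supp y|\,|\supp z|\ge\mu^{-2}$, which gives the first claim.

For matrices $A$ and $B$, the Cauchy--Binet formula shows that the rank of $ADB$ for generic diagonal $D$ is the largest size of a set indexing both independent columns of $A$ and independent rows of $B$. By matroid intersection, this equals $\min_U(\rank A_{:,U}+\rank B_{U^\compl,:})$. Let $|S|=|E|=k$. Applying this formula one layer at a time, the $(S,E)$ submatrix of a generic cascade of depth $2t$ has rank
\begin{align*}
\min\ \sum_{r=1}^{2t}\rank\,(W_r)_{U_r^\compl,U_{r-1}},
\end{align*}
where the minimum is over $U_0,\ldots,U_{2t}\subset[n]$ with $U_0=E$ and $U_{2t}=S^\compl$. A submatrix of $W_r$ has operator norm at most one, so its rank is at least its squared Frobenius norm. Writing $u_r=\one_{U_r}$, the $r$th term is thus at least $\kappa_r=(\one-u_r)^\top P_ru_{r-1}$.

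Put $p_r=P_r\cdots P_1\one_E$ and $q_r=P_{r+1}^\top\cdots P_{2t}^\top\one_S$. These vectors have entries in $[0,1]$, so
\begin{align*}
(\one-u_r)^\top p_r\le\kappa_r+(\one-u_{r-1})^\top p_{r-1},\qquad
u_{r-1}^\top q_{r-1}\le\kappa_r+u_r^\top q_r.
\end{align*}
Sum the first inequality over $r\le t$ and the second over $r>t$. Both $p_t$ and $q_t$ are within $n\lambda^t$ of $(k/n)\one$ in the $\ell_1$ norm, so
\begin{align*}
\sum_{r=1}^{2t}\kappa_r\ge(\one-u_t)^\top p_t+u_t^\top q_t\ge k-2n\lambda^t>k-1.
\end{align*}
Hence every minor is a nonzero polynomial in the diagonal entries, and a generic cascade is totally nonsingular. The argument applies to every run of $2t$ mixers.
\end{proof}

\section{A few columns}
\label{sec:few}

Call a positive integer $j$ \emph{admissible} if $j=1$ or $200j\log^2n\le g$. In both cases $2j\le n$. Our aim is to control $j$ columns with $j$ mixers, so almost every diagonal entry has to be used.

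We first sketch the argument. The coordinates of layer $r$ are split into a set $H_r$ and its complement $Z_r$. The entries of $D_{r-1}$ on $H_{r-1}$ turn the $r$th column into a small perturbation of a fixed vector whose image under $W_r$ vanishes exactly on $H_r$. Then $D_r$ sets that column directly on $Z_r$ and magnifies the perturbation on $H_r$. In the limit, the columns still waiting their turn are supported on $H_r$ and do not depend on the targets. So the entries of $D_r$ on $H_r$ remain free to treat the next column.

We need two ingredients: suitable sets $H_r$, and a guarantee that the waiting columns do not acquire zeros on them. Both are nontrivial when the mixers have vanishing minors.

\begin{lemma}
\label{lma:sets}
Suppose $200j\log^2n\le g$. There are sets $H_0,\ldots,H_j\subset[n]$, with complements $Z_r$ and with $n/3\le|H_r|\le2n/3$, such that the following hold for all $r\in[j]$.
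\begin{enumerate}
\item[(a)] $(W_r)_{H_r,H_{r-1}}$ has full row rank.
\item[(b)] There is a vector $v_r$ with support exactly $H_{r-1}$ such that $c_r=W_rv_r$ has support exactly $Z_r$.
\item[(c)] Any $j$ rows of $(W_r)_{:,H_{r-1}}$ are independent, and so are any $j$ rows of $(W_r^{-1})_{:,Z_r}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\ell=\lfloor g/(10\log n)\rfloor$ and $d=\lfloor n/(4j)\rfloor$. Since $96j\le g\le n+1$, we have
\begin{align*}
n\ge95,\qquad d\ge\frac{n}{5j},\qquad \ell\ge15j\log n,\qquad \ell+1\le\frac g4.
\end{align*}

We choose the sets at random. By the Cauchy--Binet formula, the matrix of all $k\times k$ minors of $W_r$ is invertible. Some term in the Leibniz expansion of its determinant is therefore nonzero. This gives a \emph{bijection} $\pi_r$ of the $k$-subsets of $[n]$ such that $(W_r)_{\pi_r(H),H}$ is invertible for every $H$. Let $H_0$ be a uniformly random set of size $\lfloor2n/3\rfloor$. Obtain $H_r$ from $\pi_r(H_{r-1})$ by deleting a uniformly random $d$-subset $\Delta_r$. Then (a) and the size bounds hold. Since $\pi_r$ is a bijection, each $H_r$ is uniformly distributed among the sets of its size.

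Call $S\subset[n]$ \emph{robust} for a matrix $M$ if $y^\top M$ has at least two nonzero entries in $S$ whenever $1\le|\supp y|\le\ell$. Let $M$ be a mixer or its inverse, and let $S$ be uniformly distributed of a fixed size at least $n/3$. If $S$ is not robust, then the span of some $\ell$ rows of $M$ contains a nonzero vector whose support is inclusion-minimal and meets $S$ at most once. A vector of minimal support in an $\ell$-dimensional space is determined up to scale by $\ell-1$ of its zero coordinates. So at most $n^{\ell}n^{\ell-1}$ supports have to be considered. Each has at least $g-\ell$ elements. Hence $S$ fails to be robust with probability at most
\begin{align*}
n^{2\ell-1}\cdot n(2/3)^{g-\ell-1}\le e^{g/5}e^{-3g/10}\le n^{-3}.
\end{align*}
Except with probability $2jn^{-3}$, each $H_{r-1}$ is thus robust for $W_r$ and each $Z_r$ is robust for $W_r^{-1}$. This implies (c).

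For (b), condition on a robust $H=H_{r-1}$, and write $W=W_r$ and $B=\pi_r(H)$. Consider the following $n$ row vectors indexed by $B$:
\begin{align}
\label{eq:rows}
e_a^\top(W_{B,H})^{-1}\quad(a\in H),\qquad\qquad W_{b,H}(W_{B,H})^{-1}\quad(b\notin B).
\end{align}
A vector of the first kind gives a combination of rows of $W$ with exactly one nonzero entry in $H$. A vector of the second kind, together with row $b$, gives a combination that vanishes on $H$. By robustness, each vector in \eqref{eq:rows} has at least $\ell$ nonzero entries. The set $\Delta_r$ misses its support with probability at most $e^{-d\ell/n}\le n^{-3}$.

Suppose $\Delta_r$ meets all $n$ supports. Let $z\in\K^B$ be generic among vectors supported on $\Delta_r$, and extend $(W_{B,H})^{-1}z$ by zero to get $v_r$. The entries of $v_r$ on $H$ and of $Wv_r$ outside $B$ are the products of the vectors \eqref{eq:rows} with $z$, so they are nonzero. On $B$ we have $Wv_r=z$. This proves (b). The total failure probability is at most $2jn^{-3}+jn^{-2}<1$.
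\end{proof}

The next lemma says that uniformity survives when one column is removed, provided the column is chosen generically within the subspace.

\begin{lemma}
\label{lma:uniform}
Let $v\in\K^n$ have support $H$, with $|H|\ge k\ge1$. Let $M\in\K^{n\times n}$ be such that any $k-1$ rows of $M_{:,H}$ are independent. Let $X\in\K^{n\times k}$ be uniform on $H$. Then the column space of $X$ has a basis $[x\mid X']$ such that $x$ has no zero on $H$ and $M\diag(v/x)X'$ is uniform on the zero set of $Mv$.
\end{lemma}
\begin{proof}
For generic $t\in\K^k$, the vector $Xt$ has no zero on $H$. Put $N(t)=M\diag(v/(Xt))X$. This is a rational function of $t$, and $N(t)t=Mv$.

Fix a set $S$ of $k-1$ rows, and choose $Q\subset H$ with $M_{S,Q}$ invertible. The matrix $X_{Q,:}$ has rank $k-1$. Let $t_0$ span its kernel and let $X_{Q,:}t_1=v_Q$. By uniformity, $Xt_0$ has no zero on $H\setminus Q$. Therefore
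\begin{align*}
\lim_{\eps\to0}\eps N(t_0+\eps t_1)_{S,:}=M_{S,Q}X_{Q,:},
\end{align*}
which has rank $k-1$. It follows that for generic $t$, the matrix $N(t)_{S,:}$ has rank $k-1$ for every $S$.

Fix such a $t$, complete it to a basis $[t\mid T]$ of $\K^k$, and set $x=Xt$ and $X'=XT$. If $Mv$ vanishes on $S$, then $t$ spans the kernel of $N(t)_{S,:}$. Hence $N(t)_{S,:}T$ is invertible, as required.
\end{proof}

\begin{theorem}
\label{thm:steer}
Let $j$ be admissible, and let $X,Y^*\in\K^{n\times j}$ be uniform on $[n]$. There are invertible diagonal matrices $D_0,\ldots,D_j$ and an invertible $R\in\K^{j\times j}$, all $C^1$ functions of $Y$ near $Y^*$, such that
\begin{align*}
D_jW_j\cdots D_1W_1D_0XR=Y.
\end{align*}
\end{theorem}
\begin{proof}
If $j=1$, choose $D_0$ so that $W_1D_0X$ has no zero entry, and take $D_1=\diag(Y/(W_1D_0X))$ and $R=1$. Otherwise, take the sets and vectors of Lemma~\ref{lma:sets}. Let $\Pi_r$ map invertible $D_0,\ldots,D_r,R$ to $D_rW_r\cdots W_1D_0XR$. We prove the following claim by induction on $r$.

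\medskip\noindent\emph{Claim.} There is a fixed $C_r\in\K^{n\times(j-r)}$, zero on $Z_r$ and uniform on $H_r$, such that $Y\mapsto[Y\mid C_r]$ is attainable by $\Pi_r$ near every $n\times r$ matrix that is uniform on $Z_r$.
\medskip

The case $r=j$ and Lemma~\ref{lma:exact} give the theorem. For $r=0$, let the entries of $D_0$ on $Z_0$ tend to zero. Now assume the claim for $r-1$, and abbreviate $W=W_r$, $v=v_r$, and $c=c_r$. Since $R$ is a parameter, we may multiply an attainable map on the right by any invertible matrix.

First, apply Lemma~\ref{lma:uniform} to $v$, $W$, and $C_{r-1}$. After a change of basis, $C_{r-1}=[x\mid C']$, where $x$ has support $H_{r-1}$ and $W\diag(v/x)C'$ is uniform on $H_r$. Let $C_r$ be the latter matrix with its rows in $Z_r$ set to zero.

Next, fix an $n\times r$ target that is uniform on $Z_r$, and apply Lemma~\ref{lma:uniform} to $c$, $W^{-1}$, and this target. After a change of basis, which can be undone at the end, the target is $[\bar Y\mid\bar y]$, where $\bar y$ has no zero on $Z_r$ and
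\begin{align}
\label{eq:backward}
W^{-1}\diag(c/\bar y)\bar Y\quad\text{is uniform on }Z_{r-1}.
\end{align}

By Lemma~\ref{lma:sets}(a), there is a linear map $\Lambda:\K^n\to\K^n$ such that $\Lambda y$ is supported in $H_{r-1}$ and $W\Lambda y$ agrees with $y$ on $H_r$. For $[Y\mid y]$ near $[\bar Y\mid\bar y]$ and small $\eps>0$, define invertible diagonal matrices $P_\eps$ and $Q_\eps$ by
\begin{align*}
(P_\eps)_{aa}=\begin{cases}(v+\eps\Lambda y)_a/x_a,&a\in H_{r-1},\\1,&a\in Z_{r-1},\end{cases}
\qquad
(Q_\eps)_{aa}=\begin{cases}1/\eps,&a\in H_r,\\y_a/c_a,&a\in Z_r.\end{cases}
\end{align*}
Put $Y_\eps=P_\eps^{-1}W^{-1}Q_\eps^{-1}Y$. This is a smooth function of $(\eps,Y,y)$, including at $\eps=0$. At $(0,\bar Y,\bar y)$, its rows in $Z_{r-1}$ are those of the matrix in \eqref{eq:backward}, so the induction hypothesis applies on a ball around its value there. For all small $\eps$, and all $[Y\mid y]$ in a small ball independent of $\eps$, the matrix $Y_\eps$ lies in that ball. Hence $\Pi_r$ attains
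\begin{align*}
[Y\mid y]\longmapsto Q_\eps WP_\eps\,[\,Y_\eps\mid x\mid\eps C'\,]
=[\,Y\mid Q_\eps(c+\eps W\Lambda y)\mid\eps Q_\eps WP_\eps C'\,].
\end{align*}
The middle column equals $y$ on $H_r$, because $c$ vanishes there. At $a\in Z_r$ it equals $y_a+\eps y_a(W\Lambda y)_a/c_a$. Also, $\eps Q_\eps$ tends to the coordinate projection onto $H_r$, and $P_\eps C'$ tends to $\diag(v/x)C'$. The right-hand side therefore extends smoothly to $\eps=0$ with value $[Y\mid y\mid C_r]$. In particular it converges in $C^1$, which proves the claim.
\end{proof}

Theorem~\ref{thm:steer} is local, and it does not control the other $n-j$ columns. One further rescaling removes both limitations.

\begin{theorem}
\label{thm:shear}
Let $j$ be admissible and let $E\subset[n]$ have $j$ elements. For every run of $j+2\tau$ mixers there is an invertible matrix $G$ such that the run attains
\begin{align*}
U\longmapsto G(I+UI_E^\top)
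\end{align*}
on every ball in the space $\{U\in\K^{n\times j}\mid U_{E,:}=0\}$.
\end{theorem}
\begin{proof}
Let $F$ and $F'$ be totally nonsingular cascades of the first and the last $\tau$ mixers. Apply Theorem~\ref{thm:steer} to the middle $j$ mixers, with $X=FI_E$ and $Y^*=(F')^{-1}I_E$. This gives an invertible cascade $A(U)$ of the whole run and an invertible $R(U)$, whose parameters are $C^1$ near $U=0$, such that
\begin{align*}
A(U)I_E=(I_E+U)R(U)^{-1}.
\end{align*}
The matrix $A(0)$ is block triangular with respect to $(E,E^\compl)$, so $V=A(0)_{E^\compl,E^\compl}$ is invertible. Let $G$ be block diagonal, with $R(0)^{-1}$ on $E$ and $V$ on $E^\compl$.

Let $T_\eps$ be diagonal, with entries $\eps$ on $E$ and $1$ elsewhere. On any fixed ball, $T_\eps A(\eps U)T_\eps^{-1}$ is a cascade for small $\eps$. Its columns in $E$ are $(I_E+U)R(\eps U)^{-1}$, and its other columns converge to those of $G$. So it converges in $C^1$ to
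\begin{align*}
(I+UI_E^\top)G=G\left(I+G^{-1}UR(0)^{-1}I_E^\top\right).
\end{align*}
Finally, $U\mapsto G^{-1}UR(0)^{-1}$ is a linear automorphism of the space of matrices with $U_{E,:}=0$.
\end{proof}

\section{Any number of columns}
\label{sec:any}

We have no control over the matrix $G$ in Theorem~\ref{thm:shear}. However, it does not depend on $U$, so it can be absorbed into a change of coordinates. We can then carry out block Gauss--Jordan elimination. A shear cannot rescale its own pivot block, so we spend one extra shear on making all pivot blocks equal to the identity. Fix an admissible $j$ for this section.

\begin{lemma}
\label{lma:eliminate}
Let $q\ge1$ and $(q+1)j\le n$, and let $X,Y^*\in\K^{n\times qj}$ have full column rank. Every run of $(q+1)(j+2\tau)+\tau$ mixers attains, near $Y^*$, a map $\Phi$ with invertible values such that $\Phi(Y)X=Y$.
\end{lemma}
\begin{proof}
Divide all but the last $\tau$ mixers into runs of length $j+2\tau$. Label them $t=q,\ldots,1,0$ in the order in which they act. We successively choose sets $E_t$ and obtain matrices $G_t$ from Theorem~\ref{thm:shear}. Put $F_t=G_{t+1}\cdots G_q$, with $F_q=I$, and $B_t=I_{E_t}^\top F_t$.

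For $t\ge1$, choose $E_t$ so that the rows of $B_tX,\ldots,B_qX$ are independent. This is possible because $F_tX$ has rank $qj$. Then choose $E_0$ so that the rows of $B_0,\ldots,B_q$ are independent. Since $G_t(I+UI_{E_t}^\top)F_t=G_tF_t(I+F_t^{-1}UB_t)$, these runs together attain
\begin{align*}
(U_0,\ldots,U_q)\longmapsto G\,\Gamma_0\Gamma_1\cdots\Gamma_q,\qquad \Gamma_t=I+U_tB_t,\quad B_tU_t=0,
\end{align*}
on every ball, where $G=G_0\cdots G_q$. Note that $\Gamma_t^{-1}=I-U_tB_t$.

Let $B$ have block rows $B_1,\ldots,B_q$. Multiplying $X$ and $Y^*$ on the right by $(BX)^{-1}$, we may assume $BX=I$. Write $X=[X_1\mid\cdots\mid X_q]$. By Lemma~\ref{lma:position}, the last $\tau$ mixers have an invertible cascade $F$ such that $Y'=(FG)^{-1}Y$ and $N_t=B_tY'$ satisfy
\begin{align}
\label{eq:minors}
\det\begin{bmatrix}N_0\\\vdots\\N_{t-1}\end{bmatrix}_{:,[tj]}\ne0\qquad\text{for all }t\in[q]
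\end{align}
at $Y=Y^*$, and hence nearby. It remains to choose the $U_t$, smoothly in $Y$, so that $\Gamma_q^{-1}\cdots\Gamma_0^{-1}Y'=X$.

First, we find $V_1,\ldots,V_q\in\K^{j\times j}$ such that the matrix with block rows $N_t+V_tN_0$ has all block pivots equal to $I$. Here the $t$th pivot is the Schur complement of the leading $(t-1)j\times(t-1)j$ submatrix in the leading $tj\times tj$ submatrix. Suppose $V_1,\ldots,V_{t-1}$ have been found. Given a block row $N$, use the first $t-1$ modified block rows to clear its first $t-1$ blocks, and call the resulting $t$th block $\sigma(N)$. The $t$th pivot is $\sigma(N_t)+V_t\sigma(N_0)$. Row operations show that $\det\sigma(N_0)$ equals the determinant in \eqref{eq:minors} up to sign. So we can take $V_t=(I-\sigma(N_t))\sigma(N_0)^{-1}$.

Choose $U_0$, linearly in the $V_t$, such that $B_0U_0=0$ and $B_tU_0=-V_t$ for $t\in[q]$. Put $Y''=\Gamma_0^{-1}Y'$. Then all block pivots of $BY''$ equal $I$.

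Now suppose the first $t-1$ block columns of $\Gamma_{t-1}^{-1}\cdots\Gamma_1^{-1}Y''$ are $X_1,\ldots,X_{t-1}$, and call its $t$th block column $Z$. This matrix arises from $Y''$ by adding combinations of the rows of $B_1Y'',\ldots,B_{t-1}Y''$ to its rows, and $B_t$ annihilates its first $t-1$ block columns. Hence $B_tZ$ is the $t$th pivot of $BY''$, which is $I$. Set $U_t=Z-X_t$. Then $B_tU_t=0$, and $\Gamma_t^{-1}$ maps $Z$ to $X_t$ and fixes $X_1,\ldots,X_{t-1}$. After $q$ steps we reach $X$.

All these choices are rational in $Y$ and defined near $Y^*$, so we can take $\Phi(Y)=FG\Gamma_0\cdots\Gamma_q$.
\end{proof}

Lemma~\ref{lma:eliminate} can handle all but fewer than $2j$ columns. We treat these one at a time.

\begin{lemma}
\label{lma:leftover}
Let $\mathcal P$ be the group of invertible matrices that fix $e_1,\ldots,e_{n-k}$. For every run of $2k(4\tau+1)$ mixers there is an invertible $G$ such that the run attains $P\mapsto GP$ near every point of $\mathcal P$.
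\end{lemma}
\begin{proof}
First, let $b\ne0$ be a row vector and consider a run of $4\tau+1$ mixers. By Lemma~\ref{lma:position}, its first $\tau$ mixers have an invertible cascade $F_1$ such that $bF_1^{-1}$ has no zero entry. Let $F_2$ be a totally nonsingular cascade of the next $\tau$ mixers. For a suitable invertible diagonal $D$, the cascade $F=F_2DF_1$ satisfies $e_1^\top F=b$.

Apply Theorem~\ref{thm:shear} with $E=\{1\}$ to the remaining $2\tau+1$ mixers, and also allow the first coordinate of their input to be rescaled. These mixers then attain $u\mapsto G'(I+ue_1^\top)$ near every $u$ with $1+u_1\neq0$. So, after a linear change of variable, the whole run attains $u\mapsto G'F(I+ub)$ near every $u$ with $1+bu\ne0$.

Since $b$ is arbitrary, we can compose such runs and move the constant matrices to the left, as in Lemma~\ref{lma:eliminate}. For any prescribed indices $i_1,\ldots,i_{2k}$, the given run therefore attains a fixed invertible $G$ times an arbitrary product of invertible factors $I+u_se_{i_s}^\top$, $s=1,\ldots,2k$. Take the indices to be $n-k+1,\ldots,n$, repeated twice.

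Let $\mathcal P^\circ\subset\mathcal P$ consist of the matrices whose leading principal minors are nonzero. Gauss--Jordan elimination writes each of them as a product of $k$ factors with indices $n-k+1,\ldots,n$, and the factors depend smoothly on the matrix. Given $P^*\in\mathcal P$, a generic $Q\in\mathcal P$ satisfies both $Q\in\mathcal P^\circ$ and $P^*Q^{-1}\in\mathcal P^\circ$. For $P$ near $P^*$, we factor $PQ^{-1}$ and $Q$ in this way.
\end{proof}

\begin{theorem}
\label{thm:frames}
Let $X,Y\in\K^{n\times\rho}$ have rank $\rho\ge1$. There is an integer $m_\rho\le\rho+2\tau n/j+22\tau j$, depending only on $\rho,n,j,\tau$, such that every run of at least $m_\rho$ mixers has an invertible cascade $A$ with $AX=Y$.
\end{theorem}
\begin{proof}
Surplus mixers at the start of the run can be absorbed into $X$. Put $q_*=\lfloor n/j\rfloor-1$.

Suppose $\rho\le q_*j$. Set $q=\lceil\rho/j\rceil$ and extend $X$ and $Y$ to $qj$ independent columns. By Lemma~\ref{lma:eliminate}, the parameter map $\Pi(\cdot)X$ attains the identity near $Y$. Lemma~\ref{lma:exact} then gives $A$. The number of mixers used is at most $\rho+2j+2\tau n/j+\tau$.

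Suppose instead that $\rho>q_*j$. Choose an invertible $A^*$ with $A^*X=Y$, and put $X_0=I_{[q_*j]}$. Apply Lemma~\ref{lma:leftover} with $k=n-q_*j<2j$ to the first mixers, obtaining $G$. Apply Lemma~\ref{lma:eliminate} to the following mixers, with the matrices $GX_0$ and $A^*X_0$, obtaining $\Phi$. For $A$ near $A^*$, the matrix
\begin{align*}
P(A)=G^{-1}\Phi(AX_0)^{-1}A
\end{align*}
is invertible and fixes $X_0$, so it lies in $\mathcal P$. Thus the run attains $A\mapsto\Phi(AX_0)GP(A)=A$ near $A^*$. By Lemma~\ref{lma:exact}, $A^*$ is a cascade. The number of mixers used is at most $20\tau j+(\rho+j)+2\tau n/j+\tau$.
\end{proof}

\section{Necessary and sufficient depth}
\label{sec:depth}

Theorem~\ref{thm:necessary} shows that depth $n$ is necessary. We can now prove the matching sufficient condition.

\begin{theorem}
\label{thm:sufficient}
Let the mixers have branch number at least $g$ and mixing time at most $\tau$, and let $j$ be admissible. If
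\begin{align*}
m\ge n+4\tau n/j+44\tau j,
\end{align*}
then every matrix in $\K^{n\times n}$ is a cascade of depth $m$. In particular, there is an absolute constant $C$ such that this holds whenever
\begin{align*}
m\ge n+C\tau\left(\sqrt n+\frac{n\log^2n}{g}\right).
\end{align*}
\end{theorem}
\begin{proof}
Let $A$ have rank $\rho$. The case $\rho=0$ is trivial, and the case $\rho=n$ follows from Theorem~\ref{thm:frames} with $X=I$. Otherwise, the first $m_{n-\rho}$ mixers have an invertible cascade $A_1$ that maps a basis of the kernel of $A$ to $e_{\rho+1},\ldots,e_n$. Then $AA_1^{-1}=[Y\mid0]$, where $Y$ has $\rho$ independent columns. At least $m_\rho$ mixers remain, so they have a cascade $A_2$ with $A_2I_{[\rho]}=Y$. Hence $A=A_2\diag(\one_{[\rho]})A_1$ is a cascade. For the last statement, take
\begin{align*}
j=\max\left\{1,\left\lfloor\min\left\{\sqrt n,\ \frac{g}{200\log^2n}\right\}\right\rfloor\right\}.
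\end{align*}
\end{proof}

By a Hadamard matrix we mean a real orthogonal or complex unitary matrix all of whose entries have modulus $n^{-1/2}$. The class includes the Walsh--Hadamard matrix and the Fourier matrix of every finite abelian group, and it is closed under permutations of rows and columns.

\begin{theorem}
\label{thm:examples}
The least depth at which every matrix in $\K^{n\times n}$ is a cascade is at least $n$, and it is at most
\begin{enumerate}
\item[(a)] $n+O(\sqrt n\log^2n)$ for every sequence of Hadamard matrices over $\K$;
\item[(b)] $n+O(\mu n\log^3n/(1-\lambda))$ for every sequence of orthogonal or unitary mixers with parameters $\mu$ and $\lambda<1$ as in Lemma~\ref{lma:unitary};
\item[(c)] $n+O(\sqrt n)$ for every sequence of totally nonsingular mixers.
\end{enumerate}
The implied constants are absolute.
\end{theorem}
\begin{proof}
We apply Theorems~\ref{thm:necessary} and~\ref{thm:sufficient}. In (a), Lemma~\ref{lma:unitary} holds with $\mu=n^{-1/2}$, $\lambda=0$, and $t=1$. In (b), it holds with $t=O(\log n/(1-\lambda))$, and $\sqrt n\le\mu n$. In (c), we have $\tau=1$. Moreover, a nontrivial combination of $k$ rows has fewer than $k$ zeros, so $g=n+1$.
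\end{proof}

The bound in (a) also holds for the cosine transform DCT-II and its inverse, with arbitrary permutations inserted. Indeed, $\mu\le\sqrt{2/n}$. Indexing from zero, row $0$ of $P_r-\one\one^\top/n$ vanishes and the other entries are $\cos(\pi a(2b+1)/n)/n$. These are the real parts of the entries of $n^{-1/2}$ times a unitary matrix. So $\lambda\le n^{-1/2}$, and we can take $\tau=6$ for $n>4$.

The term $n/g$ in Theorem~\ref{thm:sufficient} cannot be removed. Let $n=p^t$ with $p$ prime and $t\ge2$, let $F_p$ be the Fourier matrix of order $p$, and let every mixer be
\begin{align*}
W:\ x_1\otimes\cdots\otimes x_t\longmapsto x_2\otimes\cdots\otimes x_t\otimes F_px_1.
\end{align*}
Up to permutations, $W$ has $n/p$ diagonal blocks equal to $F_p$. Chebotar\"ev's theorem states that $F_p$ is totally nonsingular \citep[see][]{tao2005}, so $g=p+1$. Since $W^t=F_p^{\otimes t}$ is a Hadamard matrix, we can take $\tau=2t$. Theorem~\ref{thm:necessary} requires depth at least $n-1+(n-1)/(p-1)$, while Theorem~\ref{thm:sufficient} gives $n+O((n/p)\log^3n)$.

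Finally, we turn to nonlinear networks. Let $\K=\R$ and let $\psi$ be the ReLU. A \emph{dense network} of depth $L$ is a composition of maps $x\mapsto\psi(A_lx+b_l)$ on $\R^n$, for $l\in[L]$. A \emph{frozen network} of depth $K$ is a composition of maps $x\mapsto\psi(D_rW_rx+\beta_r)$, for $r\in[K]$, in which only the diagonal matrices $D_r$ and the shifts $\beta_r$ are trainable.

\begin{theorem}
\label{thm:relu}
Let $K^*$ be the least depth at which frozen networks reproduce every dense network of depth $L$ exactly on $[0,1]^n$. For every integer $m$ satisfying the condition of Theorem~\ref{thm:sufficient},
\begin{align*}
nL+1\le K^*\le(m+1)L.
\end{align*}
In particular, $K^*=(n+O(\sqrt n\log^2n))L$ for real Hadamard mixers.
\end{theorem}
\begin{proof}
For the upper bound, give each dense layer $m+1$ frozen layers. If $W$ is the first of their mixers, write $A_lW^{-1}$ as a cascade of the other $m$. The inputs are bounded, so the first $m$ shifts can be chosen to make all their preactivations positive. The last preactivation is then $A_lx$ plus a constant, and the last shift makes this constant $b_l$.

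For the lower bound, put $\delta=1/(L+1)$ and consider dense networks with $b_l=-\delta\one$ and each $A_l$ near $I$. Let $x^0=(L+\frac12)\delta\one$. For $i\in[n]$ and $l\in[L]$, obtain $x^{i,l}$ from $x^0$ by changing its $i$th entry to $(l-\frac12)\delta$. At $x^0$ all preactivations are positive. At $x^{i,l}$, those of neuron $i$ in layers $l,\ldots,L$ are negative and all others are positive.

Record the diagonal entries of the input-output Jacobian at $x^0$, and the entries $(k,i)$ with $k\neq i$ of the Jacobian at each $x^{i,l}$. At $A_1=\cdots=A_L=I$, their derivatives in the direction $(\dot A_1,\ldots,\dot A_L)$ are $\sum_{s\le L}(\dot A_s)_{ii}$ and $\sum_{s\le l}(\dot A_s)_{ki}$, respectively. These linear forms are independent. Hence the recorded vectors fill an open subset of $\R^{n+Ln(n-1)}$.

If a frozen network is affine near a point, its Jacobian there is $S_KD_KW_K\cdots S_1D_1W_1$ for some diagonal $0$--$1$ matrices $S_r$. There are finitely many choices of these matrices at the recorded points. For each choice, the recorded vector is multilinear in $D_1,\ldots,D_K$. It therefore lies in a smooth image of the product of $\R$ and $K$ unit spheres, a manifold of dimension $1+K(n-1)$. Finitely many such images have measure zero unless $1+K(n-1)\ge n+Ln(n-1)$, that is, unless $K\ge nL+1$.
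\end{proof}

\section{Conclusion}

Trainable diagonals separated by Hadamard transforms represent every $n\times n$ matrix at a depth between $n$ and $n+O(\sqrt n\log^2n)$. The leading term is the same for all fixed mixers with $\tau=o(\sqrt n)$ and $\tau\log^2n=o(g)$. Within this class, choosing a transform for its speed costs asymptotically no extra trainable parameters. The main step was to steer $j$ columns with $j$ layers by splitting each diagonal between two consecutive columns.

The results concern representation. We have not optimized the constants, and the construction may use very large and very small diagonal entries. It remains open whether depth $n+O(1)$ suffices for Walsh--Hadamard mixers, and whether depth $(1+o(1))n$ suffices for these mixers and unitary targets when the diagonal entries must have modulus one.

\end{document}
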